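# Conditions for Optimality of Ramsey-Euler Policy in the Non-Convex Stochastic Growth Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitra and Roy (2017) proved that a continuous interior solution of the Ramsey-Euler equation is optimal in the one sector stochastic growth model with a concave production function. We extend their theorem to non-concave production functions. For instance, if utility has constant relative risk aversion, concavity can simply be deleted from their assumptions. Our general theorem also admits other strictly concave utilities, unbounded growth and unproductive technologies. It requires integrability, end-point conditions at zero and infinity, and a condition on large investments, all of which hold in their model. Under the same integrability and end-point conditions, we characterize exactly which interior Ramsey-Euler policies, continuous or not, are optimal with finite value, provided consumption is locally bounded away from zero. Finally, we consider several goods and a bounded technology that is productive at the margin near zero. There, a continuous interior Ramsey-Euler policy whose investment in each good grows without bound in that good's stock is optimal if, and only if, the marginal utilities it generates form a gradient field.

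**Keywords:** Stochastic growth, non-convex technology, Euler equation, transversality condition, optimality.

**JEL Classification:** C6, D9, O41.

## 1 Introduction

The stochastic growth model of Brock and Mirman (1972) is a basic tool for studying capital accumulation and the harvesting of renewable resources. In many of its applications the production function is not concave: there may be increasing returns at low levels of capital, or a biological stock may reproduce poorly when it is small. This paper asks how one can tell, in such an economy, that a policy function solving the Ramsey-Euler equation is optimal.

For concave production functions the answer is well understood. The Ramsey-Euler equation and a transversality condition are together sufficient (Mirman and Zilcha 1975). Mitra and Roy (2017) showed that continuity of the policy can replace the transversality condition, provided growth is bounded and small investments are productive under the worst shock. Mitra and Roy (2022) allowed unbounded growth and unproductive technologies by adding lower bounds on the propensity to consume. In particular, a propensity bounded away from zero suffices if shocks are multiplicative, and a similar condition suffices for a restricted class of utility functions. Both papers work in the convex model.

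The literature on non-convex technologies includes Skiba (1978), Majumdar and Mitra (1982), Dechert and Nishimura (1983) and, under uncertainty, Nishimura, Rudnicki and Stachurski (2006). It has mainly derived properties that optimal policies must have, such as monotone investment and the Ramsey-Euler equation. Sufficiency is harder because marginal utilities no longer serve as supporting prices. A policy may satisfy both the Ramsey-Euler and the transversality conditions and still fail to be optimal.

Our main result, Theorem 1, is that continuity continues to certify optimality when the transversality condition no longer does. The theorem needs integrability, one of several conditions at each end of the state space, and a condition on large investments. It contains the sufficiency theorem of Mitra and Roy (2017), and it yields non-convex counterparts of the two results of Mitra and Roy (2022) just mentioned.

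Optimal policies in non-convex economies can jump. Theorem 2 therefore gives a necessary and sufficient test that allows jumps, under the same end-point conditions and for consumption locally bounded away from zero. Theorem 3 treats several goods, under bounded growth, productivity near zero and restrictions on the boundary behavior of the policy.

Several ingredients of the proofs are borrowed. That the Ramsey-Euler equation makes investment one-to-one is the key to Mitra and Roy's (2017) monotonicity argument. The passage from a first order condition and monotonicity to a global maximum is familiar from incentive theory (Mirrlees 1971, Rochet 1987). It is akin to Weierstrass's method of fields of extremals and to the minimizing property of invariant Lagrangian graphs (for discounted flows, see Marò and Sorrentino 2017). In computation, Iskhakov et al. (2017) use failures of monotonicity to locate spurious solutions of the Euler equation. We also use standard envelope and verification arguments (Milgrom and Segal 2002, Stokey and Lucas 1989).

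The difficulty here is that the continuation value is unknown and may be arbitrarily singular at zero. We construct it from the candidate policy. We then control it near zero without taking convex combinations of paths, by attaching a small reserve stock to any rival path.

Section 2 describes the model. Section 3 states the one sector results and Section 4 proves them. Section 5 gives two examples of continuous policies that are not optimal. Section 6 treats several goods, and Section 7 concludes. The Appendix proves an auxiliary lemma.

## 2 The Model

At each date $t=0,1,\dots$ an agent divides output $y_t$ between consumption $c_t$ and investment $x_t$, subject to
$$c_t\ge0,\quad x_t\ge0,\quad c_t+x_t\le y_t,\quad y_{t+1}=f(x_t,r_{t+1}).\tag{1}$$

### 2.1 Production

The shocks $r_t$ are independent, with common distribution $\mu$ on an arbitrary measurable space $I$.

**(T)** The function $f:\mathbb R_+\times I\to\mathbb R_+$ is jointly measurable. Each $f(\cdot,r)$ is non-decreasing on $\mathbb R_+$ and positive on $\mathbb R_{++}$. There is a jointly measurable $f':\mathbb R_{++}\times I\to\mathbb R_+$ such that $f(b,r)-f(a,r)=\int_a^b f'(v,r)\,dv$ for $0<a<b$.

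The last requirement holds whenever $f(\cdot,r)$ is differentiable on $\mathbb R_{++}$. Concavity is not assumed.

### 2.2 Preferences

The discount factor is $\rho\in(0,1)$.

**(U)** The utility function $u:\mathbb R_{++}\to\mathbb R$ is continuously differentiable and strictly concave, with $u'>0$.

We set $u(0)=\lim_{s\downarrow0}u(s)\ge-\infty$ and $u'(\infty)=\lim_{s\to\infty}u'(s)$. Superscripts $+$ and $-$ denote positive and negative parts.

Call $u$ *moderate* if there is $A$ such that $u^-(s/2)\le A(1+u^-(s))$ for all $s>0$. By iteration, a bound of the same form then holds for $u^-(\kappa s)$, for each $\kappa\in(0,1)$. Moderation is assumed only where stated.

### 2.3 The Optimization Problem

A process $\{y_t,c_t,x_t\}$ is *feasible* from $y$ if $y_0=y$, it satisfies (1), and its date $t$ terms are measurable functions of $r_1,\dots,r_t$. It then satisfies $y_t\le k_t$, where $k_0=y$ and $k_{t+1}=f(k_t,r_{t+1})$. We assume:

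**(F)** For every $y>0$, $\ E\sum_t\rho^tu^+(k_t)<\infty$ and $\int u^-(f(y,r))\,d\mu<\infty$.

The utility $E\sum_t\rho^tu(c_t)$ of a feasible process is thus well defined in $[-\infty,\infty)$, and it is the limit of its expected partial sums. Let $V(y)$ be its supremum over processes feasible from $y$. Assumptions (T), (U) and (F) are in force throughout, except in Section 6.

A *policy* is a Borel function $c$ with $0\le c(y)\le y$. Its investment function is $x(y)=y-c(y)$. The policy is *optimal* if, from every $y>0$, the process it generates has utility $V(y)$.

For comparison, Mitra and Roy (2017) assume (U) and take $I\subset\mathbb R$ compact. Their production function is measurable in $r$. Each $f(\cdot,r)$ is continuous and concave, vanishes at zero, and has a positive derivative on $\mathbb R_{++}$. They also impose
$$\sup_r f(x,r)<x\ \text{ for all large }x,\qquad \liminf_{x\downarrow0}\ \inf_r\frac{f(x,r)}{x}>1.\tag{E}$$

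## 3 Main Results

### 3.1 Some definitions

A policy is *interior* if $0<c(y)<y$ for all $y>0$. It is *regular* if it is also bounded away from zero on compact subsets of $\mathbb R_{++}$. Continuous interior policies are regular.

For a regular policy and $y,z>0$, define
$$G(z)=\rho\int u'\big(c(f(z,r))\big)f'(z,r)\,d\mu,\qquad P(y)=\int_1^y u'(c(v))\,dv.$$
An interior policy is a *Ramsey-Euler policy* if, with $G$ given by the same formula,
$$u'(c(y))=G(x(y))\quad\text{for all }y>0.\tag{RE}$$
Under (RE), $x$ is one-to-one on $\mathbb R_{++}$. Indeed, $x(y)=x(y')$ implies $c(y)=c(y')$, and hence $y=y'$.

We use three alternative conditions at zero.

**(Z.1)** There is $\theta>0$ such that $f'(x,r)\ge1$ whenever $x>0$ and $f(x,r)<\theta$.

**(Z.2)** There is $A$ such that $-P(y)\le A(1+u^-(y))$ for $0<y\le1$.

**(Z.3)** $u$ is moderate, and there are $\eta,\theta>0$ such that $f(x,r)\ge(1+\eta)x$ for all $x\le\theta$ and all $r$.

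We use two alternative conditions at infinity.

**(B.1)** There are arbitrarily large $K$ such that $f(K,r)\le K$ for all $r$.

**(B.2)** There is $A$ such that $P(y)\le A(1+u^+(y))$ for $y\ge1$.

We say that *the end-point conditions hold* if at least one condition from each group is satisfied. None of them refers to the stochastic process generated by the policy. The following lemma, proved in the Appendix, helps to verify them.

**Lemma 1.**

*(a) Condition (E) implies (F), (B.1) and finiteness of $V$ on $\mathbb R_{++}$. The assumptions of Mitra and Roy (2017) also imply (T) and (Z.1).*

*(b) The function $u$ is moderate if it is bounded below, or if $u'(s/2)/u'(s)$ is bounded near zero. The latter holds if relative risk aversion is bounded near zero.*

*(c) Let $c$ be a Ramsey-Euler policy with $\inf_{y>0}c(y)/y>0$. Then (B.2) holds. If $u$ is moderate, (Z.2) holds.*

*(d) Let $c$ be as in (c). Suppose $f=q(r)f_0(x)$ and $f'=q(r)f_0'(x)$, where $\inf q>0$ and $f_0'(x)$ has a limit in $(0,\infty]$ as $x\downarrow0$. Then, after a null set of shocks is discarded, (Z.1) or (Z.2) holds.*

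### 3.2 Main Result: Continuous Policies

**Theorem 1.** *Let $c$ be a continuous Ramsey-Euler policy, and let the end-point conditions hold. Suppose that at least one of the following is true:*

*(i) the investment function $x$ is unbounded;*

*(ii) $u'(\infty)=0$, and each $f(\cdot,r)$ has a positive derivative everywhere on $\mathbb R_{++}$;*

*(iii) each $f(\cdot,r)$ is concave.*

*Then $c$ is optimal and $x$ is strictly increasing. Moreover, $V$ is finite on $\mathbb R_{++}$, with $V'(y)=u'(c(y))$.*

By Lemma 1(a), case (iii) contains the sufficiency part of Theorem 1 of Mitra and Roy (2017); the converse part of their theorem is classical. Their monotonicity criterion extends as well, since $c$ is continuous whenever $c$ and $x$ are both non-decreasing (their Lemma 1).

Cases (i) and (ii) place no restriction on the curvature of $f$. Two consequences follow at once from Theorem 1 and Lemma 1.

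**Corollary 1.** *Suppose that (E) holds and that each $f(\cdot,r)$ has a positive derivative on $\mathbb R_{++}$. Let $u$ be moderate with $u'(\infty)=0$, as is every utility function with constant relative risk aversion. Then every continuous Ramsey-Euler policy is optimal.*

**Corollary 2.** *Let $c$ be a continuous Ramsey-Euler policy with $\inf_{y>0}c(y)/y>0$, and let one of (i)–(iii) hold. If $u$ is moderate, or if shocks are multiplicative as in Lemma 1(d), then $c$ is optimal.*

Corollary 2 requires neither part of (E). It is the non-convex counterpart of the results of Mitra and Roy (2022) described in Section 1.

### 3.3 Policies with Jumps

Suppose that $c$ is regular and $x$ is non-decreasing. The one-sided limits of $x$ then satisfy $0<x(y-)\le x(y+)<y$. Put $\bar x=\sup_y x(y)\le\infty$.

The policy skips the investment levels inside its jumps and those above $\bar x$, so (RE) says nothing about them. The next theorem identifies exactly what must be added.

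**Theorem 2.** *Let $c$ be a regular Ramsey-Euler policy, and let the end-point conditions hold. The following statements are equivalent:*

*(a) $c$ is optimal and $V$ is finite on $\mathbb R_{++}$.*

*(b) $x$ is non-decreasing; for every $y>0$ and $z\in[x(y-),x(y+)]$,*
$$\int_{x(y)}^z[G(v)-u'(y-v)]\,dv\le0,\quad\text{with equality at }z=x(y-)\text{ and }z=x(y+);\tag{J}$$
*and, if $\bar x<\infty$,*
$$\int_{\bar x}^z[G(v)-u'(\infty)]\,dv\le0\quad\text{for all }z>\bar x.\tag{J$_\infty$}$$

*When these statements hold, $V-P$ is constant on $\mathbb R_{++}$.*

Condition (J) is vacuous wherever $c$ is continuous. At a jump it is an equal-area rule. It expresses, in terms of the candidate policy and the primitives alone, the indifference familiar from the critical stocks of Skiba (1978) and Dechert and Nishimura (1983).

We need one more piece of notation. If $c$ is regular and $x$ is strictly increasing, each $v\in(0,\bar x)$ lies in $[x(y-),x(y+)]$ for exactly one $y$, which we call $Y(v)$. The function $Y$ is non-decreasing and onto $\mathbb R_{++}$, hence continuous, and $Y(v)>v$. Define
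$$\hat G(v)=u'(Y(v)-v)\ \text{ for }v<\bar x,\qquad \hat G(v)=u'(\infty)\ \text{ for }v\ge\bar x.\tag{2}$$
This function is continuous on $\mathbb R_{++}$. Condition (RE) says that $G=\hat G$ on the range of $x$.

### 3.4 An Example

The following construction, in the spirit of the inverse problem of Boldrin and Montrucchio (1986), shows that the theorems apply to a large family of non-convex economies.

**Example 1.** Let $u=\ln$, let $\lambda\in(1-\rho,1)$, and let $\mu$ be any distribution on $I=[-1,1]$. Take any regular policy such that $x$ is strictly increasing and $c(y)=\lambda y$ outside a compact subset of $\mathbb R_{++}$. Then $P$ is a locally bi-Lipschitz map of $\mathbb R_{++}$ onto $\mathbb R$.

Let $g$ be a positive continuous function that agrees with $\hat G$ on the range of $x$. Set $f(0,r)=0$ and, for $z>0$,
$$f(z,r)=P^{-1}\Big(r+\frac1\rho\int_1^zg(v)\,dv\Big),\qquad f'(z,r)=\frac{g(z)\,c(f(z,r))}{\rho}.$$
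Then $G=g$, so (RE) holds. For small $z$, and again for large $z$, $f(z,r)$ is a constant multiple of $e^{\lambda r}z^{(1-\lambda)/\rho}$. Hence (E) holds.

If $c$ is continuous, it is optimal by Corollary 1. This is so even if $c$ decreases on some interval. In that case $V$ is not concave, so the technology cannot be convex.

If $x$ has a jump and $g=\hat G$, then $c$ is optimal by Theorem 2. If instead we raise $g$ on an interval skipped by $x$, then (J) fails and $c$ is not optimal. Yet $x(y)/c(y)$ is bounded, so the transversality condition $E\rho^tu'(c_t)x_t\to0$ holds. Without concavity, therefore, (RE), transversality and monotone investment together do not imply optimality. ■

## 4 Proof of Main Results

The proofs rest on the following lemma. Part (b) combines the usual monotonicity and envelope arguments.

**Lemma 2.** *Let $c$ be a regular policy.*

*(a) If the end-point conditions hold, then $H_0(z)=\rho\int P(f(z,r))\,d\mu$ is finite for $z>0$, and*
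$$H_0(b)-H_0(a)=\int_a^bG(v)\,dv\quad\text{for }0<a<b.\tag{3}$$

*(b) Let $R:\mathbb R_{++}\to[-\infty,\infty)$. Suppose that, for every $y>0$, $x(y)$ maximizes $u(y-z)+R(z)$ over $z\in(0,y)$, with a finite maximum $N(y)$. Then $x$ is non-decreasing and $N-P$ is constant.*

**Proof.** (a) We first record that (Z.1) implies
$$f(z+h,r)\ge\min\{f(z,r)+h,\ \theta\}\quad\text{for }z\ge0,\ h>0.\tag{4}$$
Indeed, if $f(z+h,r)<\theta$, then $f'(\cdot,r)\ge1$ on $(0,z+h]$.

Under (Z.1) or (Z.3) we therefore have $f(z,r)\ge\min\{z,\theta\}$, so $P^-(f(z,\cdot))$ is bounded. Under (Z.2) it is integrable by (F). Similarly, $P^+(f(z,\cdot))$ is bounded under (B.1) and integrable under (B.2). Thus $H_0$ is finite.

The change of variables formula for monotone absolutely continuous functions gives
$$P(f(b,r))-P(f(a,r))=\int_a^bu'\big(c(f(v,r))\big)f'(v,r)\,dv.$$
Tonelli's theorem now yields (3).

(b) Suppose $y<y'$ and $x(y)>x(y')$. Both investments are available from both stocks. Adding the two inequalities that express maximality gives
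$$u(y-x(y))+u(y'-x(y'))\ge u(y-x(y'))+u(y'-x(y)).$$
The arguments on the right lie strictly between those on the left and have the same sum. This contradicts strict concavity. So $x$ is non-decreasing, and $c$ has at most countably many discontinuities.

If $0<d<c(y+d)$, then $x(y)$ is available from $y+d$, and $x(y+d)$ is available from $y$. Hence
$$u(c(y)+d)-u(c(y))\le N(y+d)-N(y)\le u(c(y+d))-u(c(y+d)-d).$$
By regularity, $N$ is locally Lipschitz. Its right derivative is $u'(c(y))$ wherever $c$ is continuous. Thus $N-P$ is constant. ■

We first show how Theorem 1 follows from Theorem 2.

**Proof of Theorem 1.** On $\mathbb R_{++}$ the function $x$ is continuous, positive and one-to-one, with $x(0+)=0$. It is therefore strictly increasing, with range $(0,\bar x)$. Condition (J) is vacuous, so by Theorem 2 it remains to verify (J$_\infty$).

In case (i) there is nothing to check. Suppose then that $\bar x<\infty$. By (RE) and (2),
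$$G(v)\to u'(\infty)\quad\text{as }v\uparrow\bar x.\tag{5}$$

In case (ii), (3) and (5) give $[H_0(\bar x)-H_0(\bar x-h)]/h\to0$ as $h\downarrow0$. On the other hand, for every $r$ the non-negative quotient $[P(f(\bar x,r))-P(f(\bar x-h,r))]/h$ has a positive limit. This contradicts Fatou's lemma. So $\bar x<\infty$ is impossible in case (ii).

In case (iii), consider the concave technology $\tilde f(z,r)=f(\min\{z,\bar x\},r)$, with $\tilde f'=f'$ for $z<\bar x$ and $\tilde f'=0$ otherwise. It satisfies (T) and (F). It also satisfies the end-point conditions, with $\theta$ replaced by $\min\{\theta,\bar x\}$; for (Z.1), this uses $f(\bar x,r)\ge\min\{\bar x,\theta\}$.

The policy $c$ satisfies (RE) for $\tilde f$. It also satisfies (J$_\infty$) for $\tilde f$, because the corresponding function $G$ vanishes beyond $\bar x$. By Theorem 2, $P$ is, up to a constant, the value function of a concave problem. Hence $P$ is concave.

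It follows that $H_0$, computed with the original $f$, is concave. By (3) and (5), its left derivative at $\bar x$ is $u'(\infty)$. Therefore $H_0(z)-H_0(\bar x)\le u'(\infty)(z-\bar x)$ for $z>\bar x$, which is (J$_\infty$). ■

We turn to Theorem 2. Steps 1–3 prove that (b) implies (a), and Step 4 proves the converse:

1. Construct from $c$ a solution $W$ of the Bellman equation.
2. Show that $c$ yields at least $W$.
3. Show that no feasible process yields more than $W$.
4. Derive (b) from optimality.

**Proof of Theorem 2.**

*Step 1: The Bellman equation.*

Assume (b). Since $x$ is one-to-one, it is strictly increasing, and $\hat G$ is defined by (2). We claim that
$$\int_{x(y)}^z(G-\hat G)\,dv\le0\quad\text{for all }y,z>0.\tag{6}$$

The integrand is locally integrable by (3), and it vanishes on the range of $x$. The rest of $(0,\bar x)$ is a countable disjoint union of intervals $[x(w-),x(w))$ and $(x(w),x(w+)]$. On such an interval $\hat G(v)=u'(w-v)$, so $G-\hat G$ integrates to zero over it by the equalities in (J). Hence
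$$\int_{x(y)}^{x(w)}(G-\hat G)\,dv=0\quad\text{for all }y,w>0.$$
If $z<\bar x$, take $w=Y(z)$ and apply the inequality in (J) at $w$. If $z\ge\bar x$, let $w\to\infty$ and apply (J$_\infty$). This proves (6).

Let $\Psi(y,z)=u(y-z)+H_0(z)$ for $0<z<y$. By (3) and (6),
$$\Psi(y,z)-\Psi(y,x(y))=\int_{x(y)}^z[G(v)-u'(y-v)]\,dv\le\int_{x(y)}^z[\hat G(v)-u'(y-v)]\,dv.\tag{7}$$
If $v<x(y)$, then $Y(v)\le y$, so the last integrand is non-negative. If $v>x(y)$, then $Y(v)\ge y$ or $v\ge\bar x$, so it is non-positive. Whichever side of $x(y)$ the point $z$ lies on, the last integral is at most zero. Thus $x(y)$ is a global maximizer of $\Psi(y,\cdot)$.

By Lemma 2(b), the maximum equals $P(y)+a$ for some constant $a$. Define
$$W=P+\frac a{1-\rho},\qquad W(0)=W(0+),\qquad H(z)=\rho\int W(f(z,r))\,d\mu\quad(z\ge0).$$
The values $W(0)$ and $H(0)$ may be $-\infty$. Then
$$W(y)=u(c(y))+H(x(y))\quad\text{for }y>0,\tag{8}$$
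$$W(y)\ge u(s)+H(z)\quad\text{whenever }s,z\ge0,\ s+z\le y.\tag{9}$$
To obtain the boundary cases of (9), note that $u(s)+H(z)\le u(s+\varepsilon)+H(z+\varepsilon)\le W(y+2\varepsilon)$, and let $\varepsilon\downarrow0$.

*Step 2: The policy yields at least $W$.*

Fix $y>0$. Under (B.1), $\{k_t\}$ is uniformly bounded. Under (B.2), $W^+(k_t)$ is at most a constant multiple of $1+u^+(k_t)$. In either case, along every feasible process, $W^+(y_t)$ is integrable and $\rho^tEW^+(y_t)\to0$.

Along the process generated by $c$, iteration of (8) gives
$$W(y)=E\sum_{t<T}\rho^tu(c_t)+\rho^TEW(y_T).$$
Letting $T\to\infty$ shows that this process has utility at least $W(y)$.

*Step 3: No feasible process yields more than $W$.*

Let $\{y_t,c_t,x_t\}$ now be any process feasible from $y$ with finite utility.

*Case (Z.2).* There is $A'$ such that $W^-(y_t)\le A'(1+u^-(y_t))\le A'(1+u^-(c_t))$. Since $E\sum_t\rho^tu^-(c_t)<\infty$, we have $\rho^TEW^-(y_T)\to0$. Iteration of (9) gives
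$$E\sum_{t<T}\rho^tu(c_t)\le W(y)+\rho^TEW^-(y_T).$$
So the utility of the process is at most $W(y)$.

*Case (Z.3).* For $0<w\le\theta$, investing $w/(1+\eta)$ produces at least $w$ under every shock. With $\kappa=\eta/(1+\eta)$, (9) gives $W(w)\ge u(\kappa w)+\rho W(w)$. That is,
$$W(w)\ge u(\kappa w)/(1-\rho).$$
Since $u$ is moderate, (Z.2) holds and the previous case applies.

*Case (Z.1).* Here we have no bound on $W^-$ in terms of $u^-$. Instead we credit the process with a small reserve $h$, which by (4) reproduces itself while output is low. For $0<h\le\theta/2$, define
$$\varphi(w)=\max\{w,\min\{w+h,\theta\}\},\qquad W_h=W\circ\varphi,\qquad H_h(z)=\rho\int W_h(f(z,r))\,d\mu.$$
Then $W(h)\le W_h(w)\le W(\max\{w,\theta\})$ for all $w\ge0$. By (4) and monotonicity, $f(z+h,r)\ge\varphi(f(z,r))$. Hence $H_h(z)\le H(z+h)$.

Let $L$ be the larger of $u'(\theta/2)$ and $\sup\{u'(c(v)):\theta\le v\le3\theta\}$. It is finite by regularity and does not depend on $h$. We claim that
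$$u(w-z)+H_h(z)\le W_h(w)+Lh\quad\text{for }0\le z\le w.\tag{10}$$
There are three possibilities.

- If $w\le2\theta$, the left side is at most $W(w+h)$ by (9). Either $\varphi(w)=w+h$, or $[\varphi(w),w+h]$ is a subinterval of $[\theta,3\theta]$ of length at most $h$. So $W(w+h)\le W_h(w)+Lh$.
- If $w>2\theta$ and $z\ge\theta$, then $f(z,r)\ge\theta$ for all $r$. So $H_h(z)=H(z)$ and $W_h(w)=W(w)$, and (9) applies.
- If $w>2\theta$ and $z<\theta$, then $w-z-h>\theta/2$. The left side is at most $u(w-z-h)+Lh+H(z+h)$. By (9), this is at most $W(w)+Lh=W_h(w)+Lh$.

Iterating (10) along the process, and using $W_h\ge W(h)$ at the terminal date, we obtain
$$E\sum_{t<T}\rho^tu(c_t)+\rho^TW(h)\le W(y+h)+\frac{Lh}{1-\rho}.$$
Let $T\to\infty$ and then $h\downarrow0$. The utility of the process is again at most $W(y)$.

Steps 2 and 3 show that $c$ is optimal and $V=W$. This proves (a), and also that $V-P$ is constant.

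*Step 4: Necessity.*

Assume (a). Investing $z\in(0,y)$ and then following $c$ yields $u(y-z)+R(z)$, where $R(z)=\rho\int V(f(z,r))\,d\mu$. This is at most $V(y)$, with equality at $z=x(y)$. By Lemma 2(b), $x$ is non-decreasing and $V-P$ is constant.

Hence $R-H_0$ is constant, and $x(y)$ maximizes $\Psi(y,\cdot)$. The equality in (7) uses only (3), so
$$\int_{x(y)}^z[G(v)-u'(y-v)]\,dv\le0\quad\text{for }0<z<y.$$
This gives the inequality in (J). Fixing $z>\bar x$ and letting $y\to\infty$ gives (J$_\infty$).

Finally, $\Psi$ is continuous, and so is $w\mapsto\Psi(w,x(w))$, which differs from $P$ by a constant. Letting $w$ tend to $y$ from either side gives $\Psi(y,x(y\pm))=\Psi(y,x(y))$. These are the equalities in (J). ■

## 5 Non-optimal Continuous Ramsey-Euler Policies

Example 3 of Mitra and Roy (2017) shows that Theorem 1 needs some end-point condition at infinity. We now show that the alternatives (i)–(iii), and the restriction to moderate utility, cannot simply be omitted either.

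**Example 2.** Let $u(s)=s+\ln s$, which is moderate and has $u'(\infty)=1$. Start with the deterministic technology $\sqrt x$. Its optimal policy $c$ is interior, continuous and increasing, and satisfies (RE); see Mitra and Roy (2017, Section 3.2). If $x(y)\ge1$, then
$$1<u'(c(y))\le\frac{\rho\,u'(c(1))}{2\sqrt{x(y)}},$$
so $\bar x<\infty$.

Fix $b>\max\{\bar x,1\}$ and a large $M$. Change the technology on $(b,\infty)$ so that it remains smooth with a positive derivative, $f(b+1)=M$, and $f(x)<x$ for large $x$. The policy $c$ still satisfies (RE), and the paths it generates do not depend on $M$.

From $y=b+2$, however, the consumption stream $1,\ M-\frac14,\ \frac14,\ \frac14,\dots$ is feasible. Its utility tends to infinity with $M$. For large $M$, then, $c$ is not optimal, although every hypothesis of Corollary 1 other than $u'(\infty)=0$ holds. ■

**Example 3.** Let
$$u(s)=-\exp(s^{-2}),\qquad\rho=\tfrac9{32},\qquad f(x,r)=\max\{r,\tfrac32x\},$$
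where $r>0$ and $r^{-2}$ is exponentially distributed with rate $7/4$. Take $f'=\frac32$ if $r<\frac32x$, and $f'=0$ otherwise. For $c(y)=y/2$,
$$G(z)=\tfrac{27}{64}\exp\!\big(-\tfrac79z^{-2}\big)\,u'\big(\tfrac34z\big)=2z^{-3}\exp(z^{-2})=u'(z),$$
so (RE) holds.

Assumptions (T), (U), (F) and (B.2) are satisfied. Investment is unbounded, the propensity to consume is constant, and $f(x,r)\ge\frac32x$.

Nevertheless, from $y=1$ the policy yields less than $u(\frac12)=-e^4$. Consuming all output at every date yields
$$-e-\frac{\rho}{1-\rho}E\exp(r^{-2})=-e-\frac{21}{23}>-e^4.$$
Thus moderation cannot be dropped from (Z.3), or from the first alternative in Corollary 2. ■

## 6 Several Goods

Now let $y_t,c_t,x_t$ in (1) belong to $\mathbb R^n_+$, and write $\mathbf 1=(1,\dots,1)$. We replace (T), (U) and (F) by the following assumptions.

**(M.1)** On $\mathbb R^n_{++}$, $u$ is continuously differentiable and strictly concave, with $\nabla u\gg0$. On the boundary, $u(s)=\lim_{\varepsilon\downarrow0}u(s+\varepsilon\mathbf 1)$.

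**(M.2)** The function $f$ is jointly measurable. Each $f(\cdot,r)$ is non-decreasing on $\mathbb R^n_+$ and continuously differentiable on $\mathbb R^n_{++}$. There are arbitrarily large $K$ with $f(K\mathbf 1,r)\le K\mathbf 1$ for all $r$. There are $\eta,\theta>0$ such that
$$f_i(z+h\mathbf 1,r)\ge\min\{f_i(z,r)+(1+\eta)h,\ \theta\}\quad\text{for all }z\ge0,\ h>0,\ i,\ r.\tag{11}$$

A policy is now *interior* if $0<c_i(y)<y_i$ whenever $y\in\mathbb R^n_+$ and $y_i>0$. For $y\gg0$, put $p(y)=\nabla u(c(y))$. The Ramsey-Euler condition is $p(y)=G(x(y))$ for all $y\gg0$, where
$$G(z)=\rho\int Df(z,r)^{\top}p(f(z,r))\,d\mu.$$
Optimality refers to all initial stocks $y\gg0$.

**Theorem 3.** *Assume (M.1) and (M.2). Let $c$ be an interior Ramsey-Euler policy that is continuous on $\mathbb R^n_+$.*

*(a) Suppose that, for each $i$, $x_i(y)\to\infty$ as $y_i\to\infty$, uniformly in the other coordinates. Then $c$ is optimal if, and only if, $p$ is the gradient of a function on $\mathbb R^n_{++}$.*

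*(b) If each $f_i(\cdot,r)$ is concave, then $c$ is optimal with no further condition.*

When $n=1$, every continuous $p$ is a gradient. This is why no such condition appears in Theorem 1.

**Proof.** We begin with two observations. First, feasible processes are bounded. By (11), investing $\delta\mathbf 1$ forever, with $\delta$ small, permits consumption of at least $\eta\delta\mathbf 1$ at every date. So $V$ is finite on $\mathbb R^n_{++}$.

Second, write $|p|=p\cdot\mathbf 1$. For all $K,\varepsilon>0$ there is $C\ge0$ such that
$$p(y)\cdot y\le\varepsilon|p(y)|+C\quad\text{for }0\ll y\le K\mathbf 1.\tag{12}$$
If not, there is a sequence $y^k\to y$ in this set with $|p(y^k)|\to\infty$, $p(y^k)/|p(y^k)|\to\pi$ and $\pi\cdot y\ge\varepsilon$. For any $\delta>0$, concavity of $u$ gives
$$p(y^k)\cdot(\delta\mathbf 1-c(y^k))\ge u(\delta\mathbf 1)-u(K\mathbf 1).$$
Dividing by $|p(y^k)|$ and passing to the limit gives $\pi\cdot c(y)\le\delta$. Hence $\pi\cdot c(y)=0$. Interiority then gives $\pi\cdot y=0$, a contradiction.

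*(a) Necessity.* If $c$ is optimal, then for nearby $y,y'\gg0$,
$$u(c(y)+y'-y)-u(c(y))\le V(y')-V(y)\le u(c(y'))-u(c(y')+y-y').$$
Since $c$ is continuous, $\nabla V=p$.

*(a) Sufficiency.* Let $p=\nabla P$. Fix $z\gg0$ and put $\Phi(y)=P(y)-u(y-z)$ for $y\gg z$. Choose $M$ so large that $x_i(y)>z_i$ whenever $y_i=M$. Then choose $\varepsilon>0$ smaller than every $c_i(y)$ with $z\le y\le M\mathbf 1$.

Let $y$ minimize $\Phi$ on the box $[z+\varepsilon\mathbf 1,M\mathbf 1]$. The vector $z-x(y)=c(y)-(y-z)$ has a positive $i$th coordinate if $y_i=z_i+\varepsilon$, and a negative one if $y_i=M$. It therefore points into the box, and so
$$0\le\nabla\Phi(y)\cdot(z-x(y))=[\nabla u(c(y))-\nabla u(y-z)]\cdot[c(y)-(y-z)].$$
Strict concavity forces $x(y)=z$.

As before, the Ramsey-Euler condition makes $x$ one-to-one on $\mathbb R^n_{++}$. So the minimizer $y=Y(z)$ does not depend on the box. Since these boxes exhaust $\{y\gg z\}$, the point $Y(z)$ minimizes $\Phi$ globally. Let $N(z)$ be the minimum.

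The function $Y$ has a closed graph and locally takes values in a compact subset of $\mathbb R^n_{++}$, so it is continuous. For nearby $z,z'$,
$$N(z')-N(z)\le u(Y(z)-z)-u(Y(z)-z'),$$
and the same holds with $z$ and $z'$ exchanged. Hence $\nabla N(z)=p(Y(z))=G(z)$.

The function $H_0(z)=\rho\int P(f(z,r))\,d\mu$ is finite on $\mathbb R^n_{++}$ by (M.2). By Tonelli's theorem, its increments along coordinate directions are the integrals of the corresponding components of $G$. So $N-H_0$ is constant. Adding a suitable constant to $P$ now gives a function $W$ that satisfies (8) for $y\gg0$ and (9) for $z\gg0$. As in Step 2, $c$ yields at least $W$.

It remains to bound the utility of an arbitrary process feasible from $y\gg0$. Let $K\mathbf 1\ge y$, with $K$ as in (M.2). Take $0<h\le\theta/(2+2\eta)$, $\ 0\le z\le K\mathbf 1$, and $w=f(z,r)$. Put $d_i=\eta h$ if $w_i\le\theta/2$, and $d_i=-h$ otherwise. By (11) and monotonicity,
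$$f(z+h\mathbf 1,r)\ge w+h\mathbf 1+d.$$
Every point $v$ of the segment from $w+h\mathbf 1$ to $w+h\mathbf 1+d$ satisfies $0\ll v\le(K+\theta)\mathbf 1$, and $v_i>\theta/2$ whenever $d_i<0$. By (12), with $\varepsilon=\eta\theta/(2+2\eta)$,
$$p(v)\cdot d\ge h\Big[\eta|p(v)|-\frac{2(1+\eta)}\theta\,p(v)\cdot v\Big]\ge-Lh,$$
where $L\ge0$ does not depend on $h$, $z$ or $r$. Integrating along the segment gives
$$W(f(z+h\mathbf 1,r))\ge W(f(z,r)+h\mathbf 1)-Lh.$$

Apply (9) with investment $x_t+h\mathbf 1$ and take expectations:
$$Eu(c_t)+\rho EW(y_{t+1}+h\mathbf 1)\le EW(y_t+h\mathbf 1)+Lh.$$
Since $W(y_T+h\mathbf 1)\ge W(h\mathbf 1)$, the utility of the process is at most $W(y+h\mathbf 1)+Lh/(1-\rho)$. Letting $h\downarrow0$ shows that $c$ is optimal.

*(b)* We combine (12) with the comparison path used by Mitra and Roy (2017). Let $\{y_t,c_t,x_t\}$ be generated by $c$, and put $p_t=\rho^tp(y_t)$. By induction, each $y_t$ takes values in a compact subset of $\mathbb R^n_{++}$, so each $p_t$ is bounded.

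For any feasible $\{\tilde y_t,\tilde c_t,\tilde x_t\}$ from the same stock, concavity and the Ramsey-Euler condition give
$$\rho^t[u(\tilde c_t)-u(c_t)]\le p_t\cdot(\tilde y_t-y_t)-p_t\cdot(\tilde x_t-x_t),$$
$$E\,p_{t+1}\cdot(\tilde y_{t+1}-y_{t+1})\le E\,p_t\cdot(\tilde x_t-x_t).$$
Summing, we obtain
$$E\sum_{t\le T}\rho^t[u(\tilde c_t)-u(c_t)]\le E\,p_T\cdot(x_T-\tilde x_T).\tag{13}$$

Applied to the process with constant investment $\delta\mathbf 1$, this gives $\delta E|p_T|\le E\,p_T\cdot x_T+Q$, with $Q$ independent of $T$. By (12), for each $\varepsilon>0$ there is $C_\varepsilon$ such that
$$E\,p_T\cdot x_T\le\varepsilon E|p_T|+\rho^TC_\varepsilon.$$
Taking $\varepsilon=\delta/2$ shows that $E|p_T|$ is bounded. Taking $\varepsilon$ arbitrarily small then shows that $E\,p_T\cdot x_T\to0$. Optimality follows from (13). ■

## 7 Conclusion

In the convex model, continuity of a Ramsey-Euler policy serves to rule out over-accumulation in the long run. We have shown that it also makes each prescribed investment a global maximizer among the investment levels that the policy uses. Under the conditions of Theorem 1, this yields optimality without concavity of the production function. Theorem 2 shows exactly what must be checked at the levels that a regular policy skips.

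Two questions remain open. Our end-point conditions are sufficient, and we do not claim that they are the weakest possible. We also do not know whether the gradient condition in Theorem 3(a) can fail under the other hypotheses of that theorem when $n\ge2$ and the technology is not convex.

## 8 Appendix

**Proof of Lemma 1.** (a) The first part of (E) gives (B.1), so $\{k_t\}$ is bounded. The second gives $\delta,\eta>0$ such that $f(x,r)\ge(1+\eta)x$ for all $x\le\delta$ and all $r$. Thus $f(y,r)\ge\min\{y,\delta\}$, and (F) follows. A small constant investment keeps consumption bounded away from zero, so $V$ is finite.

Under the assumptions of Mitra and Roy (2017), $f$ is continuous in $x$ and measurable in $r$, so $f$ and its derivative are jointly measurable. Hence (T) holds. Put $\theta=\min\{1,\eta\}\delta$. If $x>0$ and $f(x,r)<\theta$, then $x<\delta$, and concavity gives
$$f'(x,r)\ge\frac{f(\delta,r)-f(x,r)}{\delta-x}\ge\frac{(1+\eta)\delta-\eta\delta}{\delta}=1.$$

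(b) If $u$ is bounded below, then $u^-$ is bounded. If $u'(s/2)\le Bu'(s)$ for $s\le s_0$, integration gives
$$u(s_0/2)-u(s/2)\le\tfrac B2[u(s_0)-u(s)]\quad\text{for }s\le s_0,$$
which implies moderation. If relative risk aversion is at most $\sigma$ near zero, one may take $B=2^\sigma$.

(c) Let $c(y)\ge\zeta y$ for all $y$, with $\zeta\in(0,1)$. For $y\ge1$,
$$P(y)\le[u(\zeta y)-u(\zeta)]/\zeta\le[u(y)-u(\zeta)]/\zeta,$$
which gives (B.2). For $y\le1$, we have $-P(y)\le[u(\zeta)-u(\zeta y)]/\zeta$, which gives (Z.2) when $u$ is moderate.

(d) Let $\underline q>0$ be the essential infimum of $q$, and discard the null set on which $q<\underline q$. Let $\gamma=\lim_{x\downarrow0}f_0'(x)$.

If $f_0(0+)>0$, then (Z.1) holds vacuously for small $\theta$. If $\underline q\gamma>1$, choose $\delta$ such that $\underline qf_0'\ge1$ on $(0,\delta]$. Then (Z.1) holds with $\theta=\underline qf_0(\delta)$.

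In the remaining case, $f_0(0+)=0$ and $\underline q\gamma\le1$. We show that (RE) forces $u$ to be moderate. With $\zeta$ as in (c), choose $\varepsilon>0$ such that
$$\beta=(\underline q+\varepsilon)(\gamma+\varepsilon)(1-\zeta)<1.$$
The set $S=\{r:q(r)\le\underline q+\varepsilon\}$ has positive probability. For all small $y$ and all $r\in S$,
$$f(x(y),r)\le\beta y,\qquad f'(x(y),r)\ge\underline q\gamma/2.$$

Put $m=\rho\,\mu(S)\,\underline q\gamma/2$ and $\psi(y)=\inf_{0<v\le y}u'(c(v))$. Then (RE) gives $\psi(y)\ge m\psi(\beta y)$ for all small $y$. Also, $u'(y)\le\psi(y)\le u'(\zeta y)$.

Choose $k$ with $\beta^k\le\zeta/2$. For all small $y$,
$$u'(\zeta y)\ge\psi(y)\ge m^k\psi(\beta^ky)\ge m^ku'(\zeta y/2).$$
By (b), $u$ is moderate, and by (c), (Z.2) holds. ■

## References

[1] Boldrin, M., and L. Montrucchio (1986): "On the Indeterminacy of Capital Accumulation Paths", *Journal of Economic Theory* 40, 26-39.

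[2] Brock, W.A., and L.J. Mirman (1972): "Optimal Economic Growth and Uncertainty: The Discounted Case", *Journal of Economic Theory* 4, 479-513.

[3] Dechert, W.D., and K. Nishimura (1983): "A Complete Characterization of Optimal Growth Paths in an Aggregated Model with a Non-Concave Production Function", *Journal of Economic Theory* 31, 332-354.

[4] Iskhakov, F., T.H. Jørgensen, J. Rust and B. Schjerning (2017): "The Endogenous Grid Method for Discrete-Continuous Dynamic Choice Models with (or without) Taste Shocks", *Quantitative Economics* 8, 317-365.

[5] Majumdar, M., and T. Mitra (1982): "Intertemporal Allocation with a Non-Convex Technology: The Aggregative Framework", *Journal of Economic Theory* 27, 101-136.

[6] Marò, S., and A. Sorrentino (2017): "Aubry-Mather Theory for Conformally Symplectic Systems", *Communications in Mathematical Physics* 354, 775-808.

[7] Milgrom, P., and I. Segal (2002): "Envelope Theorems for Arbitrary Choice Sets", *Econometrica* 70, 583-601.

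[8] Mirman, L.J., and I. Zilcha (1975): "On Optimal Growth under Uncertainty", *Journal of Economic Theory* 11, 329-339.

[9] Mirrlees, J.A. (1971): "An Exploration in the Theory of Optimum Income Taxation", *Review of Economic Studies* 38, 175-208.

[10] Mitra, T., and S. Roy (2017): "Optimality of Ramsey-Euler Policy in the Stochastic Growth Model", *Journal of Economic Theory* 172, 1-25.

[11] Mitra, T., and S. Roy (2022): "Propensity to Consume and the Optimality of Ramsey-Euler Policies", *Economic Theory* 73, 55-89. Working paper version: Southern Methodist University, June 2020.

[12] Nishimura, K., R. Rudnicki and J. Stachurski (2006): "Stochastic Optimal Growth with Nonconvexities", *Journal of Mathematical Economics* 42, 74-96.

[13] Rochet, J.-C. (1987): "A Necessary and Sufficient Condition for Rationalizability in a Quasi-Linear Context", *Journal of Mathematical Economics* 16, 191-200.

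[14] Skiba, A.K. (1978): "Optimal Growth with a Convex-Concave Production Function", *Econometrica* 46, 527-539.

[15] Stokey, N., and R.E. Lucas Jr. (1989): *Recursive Methods in Economic Dynamics.* Cambridge, MA: Harvard University Press.
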